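# Minimal Communication for Resilient Active Information Gathering: A Nearly Linear Round Lower Bound for Submodular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ robots that gathers information under attack must choose trajectories that stay informative after a worst-case removal of $\alpha$ robots. For monotone submodular objectives, Schlotfeldt, Tzoumas, Thakur, and Pappas plan such trajectories in $3n$ communication rounds, with curvature-free approximation ratio $1/(2+2\alpha)$. We ask how far either figure can be improved when each robot alone knows its feasible trajectories, messages are broadcast, and local computation is unrestricted. The *number of rounds* can barely be improved: with polynomial-size messages, ratio $1/\mathrm{polylog}\,\alpha$ requires $\alpha/\mathrm{polylog}\,\alpha$ rounds. Without attacks, ratio $\Omega(1/\log^2 n)$ takes only $O(\log n)$ rounds. The *ratio* can be improved exponentially: a protocol with $4n$ rounds, polynomial-size messages, and exponential local computation attains $\Omega(\log\log\alpha/\log\alpha)$. This order is optimal for polynomial total communication, whatever the number of rounds. The lower bounds are unconditional and allow randomization. They also hold for the mutual information of a linear-Gaussian target, if the target's dimension is unrestricted.

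## I. Introduction

Robots that sense jointly must agree on a plan before they can be attacked or jammed. Two examples are:

- *Target tracking*: the robots divide the targets so that losing some robots leaves few targets unobserved.
- *Environmental monitoring*: the robots choose routes so that any group of survivors collects measurements with little redundancy.

Schlotfeldt et al. [1] formalized this task as *resilient active information gathering*. Their algorithm sets aside $\alpha$ robots as a bait and plans for the others by coordinate descent [2]. It takes $3n$ rounds. For submodular objectives of unrestricted curvature it guarantees a fraction $1/(2+2\alpha)$ of the optimum, and an exact attack-free planner doubles this guarantee. They call the communication *minimal* because it has the same order as that of coordinate descent.

This comparison with one algorithm leaves two questions open. Could another protocol use far fewer rounds? And what ratio is possible with modest communication? We answer the first up to logarithmic factors and the second up to a constant factor.

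**Related work.** The journal version [3] of [1] keeps the same ratios, and [4] adds a term of order $1/(n-\alpha)$. At $\alpha=n/2$, all these curvature-free guarantees are $O(1/n)$. Distributed versions of the bait method appear in [5], [6]. Constant ratios are known under a cardinality constraint with few removals [7], [8]. The communication bounds of [9] concern summaries from which one selects *after* the removals.

For attack-free matching and coverage, logarithmically many rounds suffice, and the lower bounds of [10]–[12] are at most logarithmic. We use the round elimination method of [11], [12]. In those works the number of players multiplies with each round, whereas our team stays fixed. Our objectives extend the expander-based matroids of Balcan and Harvey [13] to robots with exponentially many trajectories. We also borrow secret sharing [14], [15], Nisan's use of set disjointness [16], multiplicative weights [17], and randomized rounding [18].

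**Contributions.** In the broadcast model of Section II, we prove the following.

- (*Rounds*) For submodular objectives and polynomial-size messages, $\alpha^{1-\epsilon}$ rounds give ratio at most $\alpha^{-\epsilon/5+o(1)}$. At inverse-polylogarithmic ratios, resilient planning needs exponentially more rounds than attack-free planning.
- (*Algorithm*) Under the submodularity assumption of [1], $4n$ rounds and exponential local computation give ratio $\Omega(\log\log\alpha/\log\alpha)$.
- (*Bits*) Under the same assumption, exceeding this order takes $2^b/\alpha^2$ bits, where $b$ is the bit length of a trajectory and $4\log\alpha\le b\le\alpha$. Sending the entire input takes only $n2^b$ bits.
- (*Kalman filtering*) The lower bounds hold for linear-Gaussian mutual information, with a target of very large dimension.

**Notation.** Calligraphic letters are sets. We write $J(\mathcal X\mid\mathcal S)=J(\mathcal X\cup\mathcal S)-J(\mathcal S)$ and $x_+=\max(x,0)$. The logarithm $\log$ has base 2.

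## II. Problem Statement

### A. Basic definitions

*a) Robots.* The team is $\mathcal V=\{1,\dots,n\}$. Robot $i$ has a public catalog $\Omega_i=\{i\}\times\{0,1\}^b$ of open-loop trajectories, and $\Omega=\bigcup_i\Omega_i$. Only robot $i$ knows its nonempty set $\mathcal U_i\subseteq\Omega_i$ of feasible trajectories. A *partial plan* is a subset of $\Omega$ with at most one trajectory per robot, and a *plan* has exactly one.

*b) Objective.* The objective $J$ is a public function of partial plans, with $J(\emptyset)=0$.

**Definition 1.** $J$ is *robot-submodular* if it is non-decreasing and submodular on the subsets of each plan. It is *submodular* if it is given as a non-decreasing submodular function on all subsets of $\Omega$.

The first notion is the assumption of [1]. The second is the usual one in submodular optimization, and it implies the first.

*c) Protocols.* In each round, all robots simultaneously broadcast a message. They have shared random coins and unlimited computation. At the end, each robot $i$ picks a trajectory in $\mathcal U_i$. Lower bounds in this model also apply to sparser networks. Our upper bounds on rounds assume all-to-all communication, as in [3].

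### B. Resilient information gathering

For a plan $\mathcal P$, let $\mathcal P_{\mathcal R}$ be its restriction to the robots in $\mathcal R$.

**Problem 1.** Given $\alpha<n$, choose a feasible plan $\mathcal P$ to maximize
$$\mathrm{val}(\mathcal P)=\min_{|\mathcal A|\le\alpha}J(\mathcal P_{\mathcal V\setminus\mathcal A}).$$

The optimal value is $J^\star$. A protocol has *ratio* $\gamma$ for $J$ if its output satisfies $\mathbb E\,\mathrm{val}(\mathcal P)\ge\gamma J^\star$ for all inputs $\mathcal U_1,\dots,\mathcal U_n$.

## III. Algorithm for Resilient Information Gathering

### A. Description

Let $\alpha\ge3$ and $z=\ln\alpha$. Fix a threshold $\theta>0$ and an integer $\beta\ge1$. A partial plan $\mathcal S$ *covers* a trajectory $u$ if $u$'s robot is absent from $\mathcal S$ and $J(u\mid\mathcal S)\le\theta/2$.

The robots run bidding rounds, and round $k$ produces a partial plan $\mathcal Q_k$ of $\alpha$ trajectories. A *witness* is a possibly empty set $\sigma$ of at most $\beta$ pairs $(k,u)$, with $u\in\mathcal Q_k$, such that:

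- its rounds are distinct and its robots are distinct;
- its trajectories have joint value at most $\beta\theta/2$.

Let $e_k(\sigma)$ count the members of $\mathcal Q_k$ covered by the set of trajectories that $\sigma$ takes from rounds before $k$. Let $\mathcal X_j$ be the set of witnesses that use only rounds before $j$. Give $\sigma\in\mathcal X_j$ the weight
$$w_j(\sigma)=\alpha^{-2|\sigma|}\prod_{k<j}\Big(1+\frac{z\,e_k(\sigma)}{\alpha}\Big).$$
The *price* of a trajectory in round $j$ is the total weight of the witnesses in $\mathcal X_j$ that cover it. Every robot can compute prices from past broadcasts. Finally, define the capped objective
$$J^\theta(\mathcal S)=\min_{\mathcal R\subseteq\mathcal S}\big[J(\mathcal R)+\theta|\mathcal S\setminus\mathcal R|\big].$$

**Algorithm 1.**

1. Each robot broadcasts a feasible trajectory of largest individual value. These form the *solo plan*. Let $q$ be the $(\alpha+1)$-th largest of their values. If $q=0$, return the solo plan.
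2. For each $\theta\in\{q2^{-k}:0\le k\le\lceil\log4n\rceil\}$ and each power of two $\beta\in[1,n]$, in parallel:
   - (a) For $j=1,\dots,4\alpha$, each robot broadcasts its cheapest feasible trajectory. The $\alpha$ cheapest bids form $\mathcal Q_j$.
   - (b) Among the partial plans of $\alpha$ trajectories from $\bigcup_j\mathcal Q_j$, choose as *bait* one that minimizes the size of its largest subset of value at most $\beta\theta/2$.
   - (c) The other robots ignore the bait and run coordinate descent on $J^\theta$. That is, each in turn broadcasts a feasible trajectory of largest marginal value.
3. Return the plan of largest $\mathrm{val}$ among the solo plan and those built in step 2.

Ties are broken by a public rule.

### B. Intuition

An attacker that removes many robots outside the bait must leave equally many bait robots alive. In [1] the bait robots act alone, so they may all measure the same thing. Here the prices steer them away from groups of low joint value. The cap spreads the value of the other robots, so that a few removals among them cost little.

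## IV. Performance Guarantees and Their Limits

### A. Performance of Algorithm 1

**Theorem 1 (Performance of Algorithm 1).** *Let $J$ be robot-submodular, $3\le\alpha<n$, and $G=1+10\ln\alpha/\ln(1+\ln\alpha)$.*

1. *(Approximation performance) Algorithm 1 returns a plan with $\mathrm{val}(\mathcal P)\ge J^\star/(128G)$.*
2. *(Communication) It uses at most $4n$ rounds, and each message has $O(b\log^2n)$ bits.*

The improvement over [1] is asymptotic in $\alpha$, and the local computation is exponential. The theorem identifies what communication alone permits.

### B. Lower bound on the number of rounds

**Theorem 2 (Rounds).** *Let $\alpha,\Lambda\ge1$ and $K\ge10$ be integers such that*
$$D=\Big\lfloor\frac{\alpha}{10^4K^5\log(2\alpha\Lambda)}\Big\rfloor\ge1.$$
*There is a submodular $J$, with $n\le2\alpha$ and $b\le\alpha$, for which every protocol with $\Lambda$-bit messages and ratio $8/K$ uses at least $D$ rounds.*

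The following contrast uses an iterative argument in the spirit of [10], [12].

**Proposition 1 (No attacks).** *Let $J$ be submodular, $\alpha=0$, and $H=\lceil\log2n\rceil$. A deterministic protocol with $H+1$ rounds and $O(nbH)$-bit messages has ratio $1/(32H^2)$.*

For messages of size polynomial in $n$ and $b$, these results imply:

*a) Near-minimality of the rounds in [1].* Ratio $1/\mathrm{polylog}\,\alpha$ requires $\alpha/\mathrm{polylog}\,\alpha$ rounds, which is nearly linear in the team size. With $\alpha^{1-\epsilon}$ rounds, the ratio is at most $\alpha^{-\epsilon/5+o(1)}$.

*b) Cost of resilience.* On the same objectives, attack-free planning reaches an inverse-polylogarithmic ratio in $O(\log n)$ rounds. The long interaction is therefore forced by the attacks.

### C. Lower bound on the number of bits

**Theorem 3 (Bits).** *Let $\alpha$ exceed an absolute constant, let $K\ge10$ be an integer, and put $\bar\rho=\lfloor\ln\alpha/(24K\ln(12K))\rfloor$. In each case below there is an objective $J$, with $n\le2\alpha$, for which every protocol of ratio $8/K$ broadcasts at least $2^b/\alpha^2$ bits in the worst case:*

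1. *$\bar\rho\ge1$, $b$ is any integer in $[4\log\alpha,\alpha]$, and $J$ is robot-submodular;*
2. *$\bar\rho\ge K$, $b$ is any integer in $[4\log\alpha,\alpha]$, and $J$ is submodular;*
3. *$\bar\rho\ge37$, $b=(\bar\rho-1)\lceil(\log\alpha)/9\rceil$, and $J$ is submodular.*

Theorem 3 implies:

*a) Optimality of the ratio.* Case 3 gives a lower bound of $\alpha^{(\bar\rho-1)/9-2}$ bits. This exceeds any given polynomial for a suitable $K=\Theta(\log\alpha/\log\log\alpha)$. Hence, for both classes in Definition 1, the best ratio with polynomial communication is $\Theta(\log\log\alpha/\log\alpha)$.

*b) Exponential cost.* For robot-submodular objectives, case 1 makes the cost exponential in $b$ already at that order. For submodular objectives, case 2 does so at order $\sqrt{\log\log\alpha/\log\alpha}$, and in particular at every constant ratio.

Few robots survive in our hard instances. Adding robots that contribute nothing to $J$ leaves $\mathrm{val}$ unchanged, so $\alpha$ can be made an arbitrarily small constant fraction of the team.

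## V. Application: Linear-Gaussian Information Gathering

In [1], the target obeys $y_t=A_{t-1}y_{t-1}+w_{t-1}$, and its dimension may vary with time. Robot $i$ measures $H_{i,t}(x_{i,t})y_t$ with independent noise, where $x_{i,t}$ is its state. One objective listed there is the mutual information between the target and the measurements. At the horizon $T$, it equals
$$J(\mathcal S)=\tfrac12\ln\det\Sigma_T(\emptyset)-\tfrac12\ln\det\Sigma_T(\mathcal S),\tag{1}$$
where $\Sigma_T(\mathcal S)$ is the Kalman filter's error covariance given the measurements along $\mathcal S$.

**Proposition 2.** *With $10/K$ in place of $8/K$, Theorems 2 and 3 hold for objectives of the form (1) that have the stated submodularity property. The controls are binary, $T=b+2$, the target and sensor models are public, and the robots' dynamics are private. No bound is imposed on the target's dimension.*

## VI. Concluding Remarks & Future Work

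For general submodular objectives and polynomial-size messages, the linear number of rounds in [1] is nearly necessary for an inverse-polylogarithmic ratio. It also suffices for the best order of ratio that polynomial communication allows.

Two questions remain open. We do not know the best exponent of $K$ in Theorem 2. We also do not know whether the lower bounds survive for coverage objectives, or for Gaussian targets of polynomial dimension.

## Appendix A: Preliminary Lemmas and Definitions

### A. Lemmas for Theorem 1

**Lemma 1.** *Let $\mathcal O$ be an optimal plan, with $J^\star>0$. There is an integer $t\in[1,n-\alpha]$ such that, with $\theta^\star=J^\star/(4t)$:*

- *(a) $J(\mathcal O_{\mathcal R})\ge J^\star/2$ whenever $|\mathcal R|>n-\alpha-t$;*
- *(b) some set $\mathcal B$ of at least $\alpha+1$ robots has $J(\mathcal O_{\mathcal R})\ge\theta^\star|\mathcal R|$ for all $\mathcal R\subseteq\mathcal B$ with $|\mathcal R|\le t$.*

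*Proof.* Let $\mathcal Y$ be a largest set with $J(\mathcal O_{\mathcal Y})<J^\star/2$, and put $t=n-\alpha-|\mathcal Y|\ge1$. This gives (a).

From $\mathcal V\setminus\mathcal Y$, repeatedly delete sets $\mathcal R$ with $|\mathcal R|\le t$ and $J(\mathcal O_{\mathcal R})<\theta^\star|\mathcal R|$. If the number of deleted robots ever reaches $t$, then at the first such moment it is below $2t$. These robots and $\mathcal Y$ number at least $n-\alpha$. By subadditivity their value is below $J^\star/2+2t\theta^\star=J^\star$, a contradiction. So at least $\alpha+1$ robots remain, and they satisfy (b). ∎

**Lemma 2.** *Consider a bipartite graph between $4\alpha$ rounds and the robots, in which every round has degree $\alpha$. There is a random matching $\mathcal M$ of size $\alpha$ with $\Pr[\mathcal E\subseteq\mathcal M]\le\alpha^{-|\mathcal E|}$ for every edge set $\mathcal E$.*

*Proof.* Call a robot heavy if its degree is at least $2\alpha$, and light otherwise. Fix $h$ heavy robots, where $h$ is the smaller of $\alpha$ and the number of heavy robots. Match them in turn to uniformly random free neighbors. Each has at least $\alpha$ choices.

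If $m=\alpha-h>0$, every round has at least $m$ edges to light robots. Keep exactly $m$ per round. Add $m$ kept edges in turn, each uniform among those disjoint from the current matching. Of the $4\alpha m$ kept edges, matched rounds exclude at most $\alpha m$ and matched light robots exclude at most $2\alpha m$. Thus each step has at least $\alpha m$ choices.

A given heavy edge can be chosen at one step, with conditional probability at most $1/\alpha$. A given light edge can be chosen at $m$ steps, each with conditional probability at most $1/(\alpha m)$. Summing over the assignments of the edges of $\mathcal E$ to steps proves the bound. ∎

### B. Lemmas for Theorems 2 and 3

Given positive integers $K,\rho,a$, set
$$\beta=6\rho a,\qquad r=K\beta,\qquad n=\alpha+r.\tag{2}$$
Thus $r$ robots survive a full attack.

A *trap* $c$ consists of a support $\mathcal N_c\subseteq\mathcal V$ and a set $\mathcal W_c$ of trajectories of robots in $\mathcal N_c$. For a set $\mathcal C$ of traps, let $d_i(\mathcal C)$ count the traps whose support contains $i$, and put $\mathrm{ov}(\mathcal C)=\sum_i(d_i(\mathcal C)-1)_+$. A family of traps is *sparse* if $\mathrm{ov}(\mathcal C)\le a|\mathcal C|$ whenever $|\mathcal C|\le2K$.

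**Lemma 3.** *Draw $L$ supports of size $s$, where $a\le s\le n$, independently and uniformly. Let $\eta=6Ks^2/(an)$. If $L\eta^a\le1/4$, the family is sparse with probability at least $2/3$.*

*Proof.* Fix $m\le2K$ supports and reveal their elements one at a time. Given the past, an element repeats an earlier one with probability at most $ms/n\le2Ks/n$. The number of repeats is $\mathrm{ov}$, so
$$\Pr[\mathrm{ov}\ge am]\le\binom{ms}{am}\Big(\frac{2Ks}{n}\Big)^{am}\le\Big(\frac{2eKs^2}{an}\Big)^{am}\le\eta^{am}.$$
A union bound gives failure probability at most $\sum_{m\ge1}(L\eta^a)^m\le1/3$. ∎

**Lemma 4 (From traps to an objective).** *Consider a sparse family in one of three settings:*

- *(i) $\rho=1$;*
- *(ii) $\rho=K$;*
- *(iii) each $\Omega_i$ is identified with $\mathbb F_Q^{\rho-1}$, and each $\mathcal W_c\cap\Omega_i$ is empty or an affine subspace.*

*There is an objective $J\le r/2$, positive on nonempty sets, that is robot-submodular in (i) and submodular in (ii) and (iii). For every plan $\mathcal P$:*

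- *if $|\mathcal P\cap\mathcal W_c|\le\beta$ for all $c$, then $\mathrm{val}(\mathcal P)=r/2$;*
- *if $|\mathcal P\cap\mathcal W_c|\ge r$ for some $c$, then $\mathrm{val}(\mathcal P)\le2\beta$.*

*Proof.* For $\mathcal Y\subseteq\Omega_i$ and $i\in\mathcal N_c$, define:

| Setting | $g(\mathcal Y)$ | $g_c(\mathcal Y)$ |
|---|---|---|
| (i), only for $\lvert\mathcal Y\rvert\le1$ | $\lvert\mathcal Y\rvert$ | $\lvert\mathcal Y\setminus\mathcal W_c\rvert$ |
| (ii) | $\min(\lvert\mathcal Y\rvert,K)$ | $\min(1,\lvert\mathcal Y\setminus\mathcal W_c\rvert+\lvert\mathcal Y\cap\mathcal W_c\rvert/K)$ |
| (iii) | largest number of affinely independent points in $\mathcal Y$ | $\min(1,\lvert\mathcal Y\setminus\mathcal W_c\rvert)$ |

These functions vanish at $\emptyset$ and are non-decreasing and submodular, with $g\le\rho$ and $g_c\le1$. On singletons, $g=1$, while $g_c=1$ outside $\mathcal W_c$ and $g_c\le1/K$ inside it. Moreover,
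$$g_c(u\mid\mathcal Y)\le g(u\mid\mathcal Y).\tag{3}$$
In (i) this is immediate. In (ii), for $u\notin\mathcal Y$, the right side is 1 unless $|\mathcal Y|\ge K$, and then the left side is 0. In (iii), a nonzero left side means that $\mathcal Y\subseteq\mathcal W_c$ and $u\notin\mathcal W_c$, so $u$ is outside the affine hull of $\mathcal Y$.

With $d=d_i(\mathcal C)$, put
$$h_i(\mathcal C,\mathcal Y)=\begin{cases}g(\mathcal Y),&d=0,\\ g_c(\mathcal Y),&d=1,\ c\in\mathcal C,\ i\in\mathcal N_c,\\ -\rho(d-1)-(d-2),&d\ge2.\end{cases}$$
This function is submodular jointly in traps and trajectories. It suffices to check the second differences for each kind of pair.

- For two trajectories, use the submodularity of $g$ and $g_c$.
- For a trajectory and a trap, use (3) and $g_c(u\mid\mathcal Y)\ge0$.
- For two traps $c,c'$ whose supports contain $i$, the second difference at $d=0$ is $g-g_c-g_{c'}-\rho\le0$. At $d=1$, with existing trap $c_0$, it is $g_{c_0}-1\le0$. At $d\ge2$ it is 0. Other traps do not affect $h_i$.

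Define
$$F(\mathcal C,\mathcal S)=\beta|\mathcal C|+\sum_ih_i(\mathcal C,\mathcal S\cap\Omega_i),\qquad J(\mathcal S)=\min\Big\{\frac r2,\ \min_{|\mathcal C|\le K}F(\mathcal C,\mathcal S)\Big\}.$$
We have $h_i\ge-(\rho+1)(d_i-1)_+$ and $(\rho+2)a\le\beta/2$. Sparsity therefore gives $F(\mathcal C,\mathcal S)\ge\beta|\mathcal C|/2$ for $|\mathcal C|\le2K$. It follows that $J$ vanishes exactly at $\emptyset$, and that
$$J(\mathcal S)\le F(\mathcal C,\mathcal S)\quad\text{for all }|\mathcal C|\le2K.\tag{4}$$

*Submodularity.* Clearly $J$ is non-decreasing. Take $\mathcal S$ and $\mathcal S'$, inside a common plan in setting (i). If either has value $r/2$, the submodular inequality follows from monotonicity and $J\le r/2$. Otherwise let $\mathcal C,\mathcal C'$ attain their minima. By (4),
$$J(\mathcal S)+J(\mathcal S')\ge F(\mathcal C\cup\mathcal C',\mathcal S\cup\mathcal S')+F(\mathcal C\cap\mathcal C',\mathcal S\cap\mathcal S')\ge J(\mathcal S\cup\mathcal S')+J(\mathcal S\cap\mathcal S').$$

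*Values.* Suppose $\mathcal P$ meets each $\mathcal W_c$ at most $\beta$ times. Take $\mathcal S\subseteq\mathcal P$ of size $r$, and $|\mathcal C|\le K$. A robot of $\mathcal S$ has $h_i=1$ unless its trajectory lies in a trap of $\mathcal C$ or $d_i\ge2$. There are at most $\beta|\mathcal C|+\mathrm{ov}(\mathcal C)$ such exceptions. Hence
$$F(\mathcal C,\mathcal S)\ge r-(\rho+2)\,\mathrm{ov}(\mathcal C)\ge r-\beta|\mathcal C|/2\ge r/2.$$
If instead $\mathcal S\subseteq\mathcal P\cap\mathcal W_c$ has size $r$, then $J(\mathcal S)\le F(\{c\},\mathcal S)\le\beta+r/K=2\beta$. ∎

The last lemma concerns a hidden path. Let $\mathbb F$ be a field of size $B>n\ge2$, and identify the robots with distinct nonzero elements of $\mathbb F$. The input $X_i$ of robot $i$ assigns a field element to every string over $\mathbb F$ of length less than $D$.

Under the distribution $\mu_D$, draw independent uniform affine maps $\lambda^\star_1,\dots,\lambda^\star_D:\mathbb F\to\mathbb F$. The *true path* is $p^\star=(\lambda^\star_1(0),\dots,\lambda^\star_D(0))$. Set
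$$X_i(p^\star_1\cdots p^\star_{k-1})=\lambda^\star_k(i),\qquad k=1,\dots,D,$$
and draw all other entries independently and uniformly. The pair $(\lambda_k^\star(0),\lambda_k^\star(i))$ is uniform, so each $X_i$ is uniform and independent of $p^\star$. Together, the inputs determine $p^\star$.

**Lemma 5.** *Under $\mu_D$, after $D-1$ rounds of $\Lambda$-bit messages, a given robot outputs $p^\star$ with probability at most $D\sqrt{n\Lambda/B}$.*

*Proof.* For $D=1$ the probability is at most $1/B$. Let $D\ge2$, and fix the protocol's coins. Write $\lambda=\lambda_1^\star$. Let $Y_{i,y}$ be the part of $X_i$ on strings that start with $y$, and let $Z_i=Y_{i,\lambda(0)}$. Then $Z=(Z_i)_i$ has law $\mu_{D-1}$ and is independent of $\lambda$. Let $M=(M_i)_i$ be the first-round messages.

Given $(\lambda,Z)$, the inputs are independent, and the law of $X_i$ depends only on $(\lambda,Z_i)$. Therefore
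$$I(Z;\lambda,M)=I(Z;M\mid\lambda)\le\sum_iI(Z_i;M_i\mid\lambda)=\sum_i\frac1B\sum_{y\in\mathbb F}I(Y_{i,y};M_i\mid\lambda(i))\le\frac{n\Lambda}{B}.$$
The second equality holds because $\lambda$ is equivalent to $(\lambda(0),\lambda(i))$, and $\lambda(0)$ is uniform and independent of $X_i$. The last step holds because the $Y_{i,y}$ are independent given $\lambda(i)$.

We now build a protocol for $\mu_{D-1}$. On input $Z$, the robots sample $(\lambda,M)$ from its marginal law with shared coins. Robot $i$ independently samples $X_i$ conditioned on $(\lambda,Z_i,M_i)$, choosing arbitrarily if that event is null. The robots run the remaining $D-2$ rounds, and the given robot drops the first symbol of its output.

Under $\mu_D$, the law of the inputs given $(\lambda,Z,M)$ is exactly the product of these conditional laws. The simulation therefore errs only in making $Z$ independent of $(\lambda,M)$. By Pinsker's inequality, this changes the success probability by at most $\sqrt{n\Lambda/B}$. Induction completes the proof. ∎

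## Appendix B: Proof of Theorem 1

### A. Approximation performance

Assume $J^\star>0$, and take $\mathcal O=\{o_i\}$, $t$, $\theta^\star$, and $\mathcal B$ from Lemma 1. One of the $\alpha+1$ best solo trajectories survives any attack, so the solo plan has $\mathrm{val}\ge q$. With Lemma 1(b), this gives $\theta^\star\le q\le J^\star$.

If $t<4G$, the solo plan has $\mathrm{val}\ge\theta^\star>J^\star/(16G)$. Otherwise, since $q/(4n)\le\theta^\star\le q$, step 2 tries a pair with
$$\theta^\star/2<\theta\le\theta^\star,\qquad t/(8G)<\beta\le t/(4G).$$
We analyze that pair.

*a) The weights stay small.* A witness covers at most $\beta$ of the trajectories $o_i$ with $i\in\mathcal B$. Indeed, if it covered those of a set $\mathcal R$ of $\beta+1\le t$ robots, robot-submodularity would give
$$\theta(\beta+1)\le J(\mathcal O_{\mathcal R})\le\beta\theta/2+(\beta+1)\theta/2,$$
which is false.

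Let $\Phi_j=\sum_{\sigma\in\mathcal X_j}w_j(\sigma)$. In round $j$, the trajectories $o_i$ with $i\in\mathcal B$ have total price at most $\beta\Phi_j$. Since $|\mathcal B|\ge\alpha$, so does $\mathcal Q_j$. In other words,
$$\sum_{\sigma\in\mathcal X_j}w_j(\sigma)e_j(\sigma)\le\beta\Phi_j.$$
Every new witness in $\mathcal X_{j+1}$ extends some $\sigma\in\mathcal X_j$ by one of $\alpha$ pairs, and has weight $\alpha^{-2}w_{j+1}(\sigma)$. Hence $\Phi_{j+1}\le(1+1/\alpha)(1+z\beta/\alpha)\Phi_j$. As $\Phi_1=1$,
$$\Phi_{4\alpha+1}\le\exp(4+4z\beta).\tag{5}$$

*b) A good bait exists.* Join each round $j$ to the robots of $\mathcal Q_j$, and draw $\mathcal M$ from Lemma 2. Its edges give a partial plan of $\alpha$ trajectories from distinct rounds.

For a witness $\sigma$, let $N(\sigma)$ be the number of edges of $\mathcal M$ among those counted by $e_1(\sigma),\dots,e_{4\alpha}(\sigma)$. Expand $(1+z)^{N(\sigma)}$ as a sum over subsets of these edges of $\mathcal M$. Each subset has at most one edge per round, so Lemma 2 gives
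$$\mathbb E\,(1+z)^{N(\sigma)}\le\prod_{k\le4\alpha}\big(1+z\,e_k(\sigma)/\alpha\big).$$
By (5), some matching has $\sum_\sigma\alpha^{-2|\sigma|}(1+z)^{N(\sigma)}\le\exp(4+4z\beta)$. For this matching, every witness satisfies
$$N(\sigma)\le\frac{4+4z\beta+2\beta\ln\alpha}{\ln(1+z)}\le(G-1)\beta.$$

Take any subset of its trajectories with value at most $\beta\theta/2$. Scan the subset in order of rounds, keeping each trajectory that is not covered by those already kept. Each kept trajectory adds more than $\theta/2$, so the kept ones form a witness $\sigma$. The others are counted by $N(\sigma)$. The subset thus has at most $G\beta$ elements. By the choice in step 2(b), any set of more than $G\beta$ bait trajectories has value above $\beta\theta/2$.

*c) The other robots.* The function $J^\theta$ is robot-submodular. For monotonicity, intersect a minimizer with the smaller set. For submodularity, take the union and intersection of two minimizers.

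Let $\mathcal L$ be the set of bait robots. Then $J^\theta(\mathcal O_{\mathcal V\setminus\mathcal L})\ge\theta t$. Indeed, omitting at least $t$ robots incurs a term of at least $\theta t$, while omitting fewer leaves value at least $J^\star/2\ge\theta t$ by Lemma 1(a). Coordinate descent attains half the attack-free optimum of any robot-submodular objective [1, Lemma 5]. So step 2(c) reaches capped value at least $\theta t/2$.

*d) The attack.* Suppose the attacker removes $k$ robots outside $\mathcal L$. If $k\le t/4$, the definition of $J^\theta$ shows that the survivors outside $\mathcal L$ have value at least $\theta t/2-\theta k\ge J^\star/32$. Otherwise at least $k>t/4\ge G\beta$ bait robots survive, and their value exceeds $\beta\theta/2>J^\star/(128G)$.

### B. Communication

There are $1+4\alpha+(n-\alpha)\le4n$ rounds. In each, a robot sends at most one trajectory for each of $O(\log^2n)$ parameter pairs. Steps 2(b) and 3 use only public information. ∎

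## Appendix C: Proof of Theorem 2

*a) Parameters.* Use (2) with $\rho=K$ and $a=\lfloor\alpha/(432K^5)\rfloor$. Take supports of size $s=r=6K^2a\le\alpha$. Let $B$ be the least power of two with $B\ge4n^7\Lambda$. Then $\log B\le10\log(2\alpha\Lambda)$, and the definition of $D$ gives
$$a-2\ge23D\log(2\alpha\Lambda)-3\ge2D\log B.$$
In Lemma 3, $\eta=216K^5a/n\le1/2$. Hence there is a sparse family of $B^{2D}\le2^{a-2}$ supports. Index them by the sequences $c=(\lambda_1,\dots,\lambda_D)$ of affine maps on $\mathbb F=\mathbb F_B$.

*b) Trajectories and traps.* A trajectory of robot $i$ is a pair $(p,x)\in\mathbb F^D\times\mathbb F^D$, so $b=2D\log B\le\alpha$. For $i\in\mathcal N_c$, put it in $\mathcal W_c$ if both conditions hold:

- $p\ne(\lambda_1(0),\dots,\lambda_D(0))$;
- at the first index $k$ where these two strings differ, $x_k=\lambda_k(i)$.

Let $J$ be given by Lemma 4(ii). It does not depend on the inputs.

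Draw $(X_i)_i$ from $\mu_D$. Let $\mathcal U_i$ contain, for every $p$, the pair $(p,x)$ with $x_k=X_i(p_1\cdots p_{k-1})$. Thus a robot may choose any path, but must carry its own entries along that path.

*c) The true path is resilient.* Suppose all robots choose $p^\star$, and fix a trap $c$. If $\lambda_k(0)=p_k^\star$ for all $k$, the plan misses $\mathcal W_c$. Otherwise let $k$ be the first index of disagreement. Robot $i$ is caught only if $\lambda_k(i)=\lambda_k^\star(i)$. Distinct affine maps agree at no more than one point, so at most one robot is caught. Lemma 4 gives $J^\star=r/2$.

*d) Every other path is trapped.* Let $c^\star=(\lambda^\star_1,\dots,\lambda^\star_D)$. Suppose $i\in\mathcal N_{c^\star}$ chooses $p\ne p^\star$, first differing at index $k$. Then
$$x_k=X_i(p^\star_1\cdots p^\star_{k-1})=\lambda^\star_k(i),$$
so its trajectory lies in $\mathcal W_{c^\star}$. If no robot chooses $p^\star$, all $r$ robots of $\mathcal N_{c^\star}$ are caught, and $\mathrm{val}\le2\beta=(4/K)J^\star$.

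*e) Conclusion.* Consider a protocol with at most $D-1$ rounds. By Lemma 5 and $D\le n$, some robot chooses $p^\star$ with probability at most $nD\sqrt{n\Lambda/B}\le1/n\le1/K$. The expected ratio under $\mu_D$ is therefore at most $5/K<8/K$. ∎

## Appendix D: Proof of Theorem 3

In cases 1, 2, and 3, take $\rho=1$, $K$, and $\bar\rho$, respectively. Use (2) with $a=\lceil\alpha^{1/4}\rceil$. In all cases $\rho\le\bar\rho$, so for large $\alpha$,
$$K,\rho\le\ln\alpha,\qquad r\le\alpha,\qquad(12K)^r\le\alpha^{a/4},\qquad4\log\alpha\le b\le\alpha.$$
Call the bit string of a trajectory its *label*. A plan is *aligned* if all its labels are equal, and *scattered* if they are pairwise distinct.

*a) One random trap.* We construct a trap with a uniformly random support and two properties:

- every aligned plan meets it at most $\beta$ times;
- any fixed scattered plan meets it at least $r$ times with probability at least $(12K)^{-r}$.

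In cases 1 and 2, let the support have size $s=r$. For each label independently, choose a uniform $\beta$-subset of the support. Put the trajectories of those robots with that label in the trap. A scattered plan meets the trap $r$ times with probability $(\beta/r)^r=K^{-r}$.

In case 3, let $Q=2^{\lceil(\log\alpha)/9\rceil}$, identify labels with $\mathbb F_Q^{\rho-1}$, and let $s=Q\rho a\ge r$. For each robot $i$ of the support, draw an independent uniform affine function $\phi_i:\mathbb F_Q^{\rho-1}\to\mathbb F_Q$, and put its zeros in the trap. If some aligned plan meets the result more than $\beta$ times, empty the trap but keep its support.

Fix a scattered plan, with labels $\ell_i$. Exactly $r$ of the values $\phi_i(\ell_i)$ vanish with probability at least
$$\Big(\frac{s}{rQ}\Big)^r\Big(1-\frac1Q\Big)^s\ge(6K)^{-r}4^{-\rho a}.$$
Condition on all the values $\phi_i(\ell_i)$. For any label $\ell$, at most one robot has $\ell_i=\ell$. For the other robots, the values $\phi_i(\ell)$ remain independent and uniform. At least $\beta$ of them vanish with probability at most $\binom s\beta Q^{-\beta}\le(e/6)^\beta\le2^{-\beta}$.

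Here $b=O(\log^2\alpha)$, so $b<\beta$. A union bound over labels shows that the trap is emptied with conditional probability at most $1/2$. Since $2\rho a+1\le r$, the second property follows.

*b) The family.* Draw $L=2nb(12K)^r$ independent traps. The probability that some scattered plan meets none of them $r$ times is at most $2^{nb}e^{-2nb}<1/2$.

In all cases $s\le6\alpha^{1/9}\rho a$, so $\eta\le\alpha^{-19/36+o(1)}\le\alpha^{-1/2}$. Hence $L\eta^a\le4\alpha^{2-a/4}\le1/4$. By Lemma 3, some outcome is sparse and catches every scattered plan. Lemma 4 then gives an objective with $\mathrm{val}=r/2$ on aligned plans and $\mathrm{val}\le2\beta$ on scattered plans.

*c) Reduction.* We use the following theorem [19], [20]. Suppose $n$ players hold subsets of an $m$-element set. The subsets are either pairwise disjoint, or all share one element and are otherwise pairwise disjoint. Any randomized broadcast protocol that distinguishes these cases with error at most $1/3$ uses $\Omega(m/n)$ bits.

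Take $m=2^b-n$. Give each robot the labels in its subset, together with one reserved label of its own. Run a protocol of ratio $8/K$, and let the robots announce their choices.

If the subsets are disjoint, every feasible plan is scattered, so $\mathrm{val}\le2\beta$. Otherwise an aligned plan is feasible, so $\mathbb E\,\mathrm{val}\ge(8/K)(r/2)=4\beta$. Since $\mathrm{val}\le r/2$, it exceeds $2\beta$ with probability at least $4/K$. Thus $K$ independent runs distinguish the cases with error at most $e^{-4}$.

If one run uses $C$ bits, then $K(C+nb)=\Omega(2^b/n)$. As $2^b\ge\alpha^4$, $nb\le2\alpha^2$, and $K\le\ln\alpha$, this gives $C\ge2^b/\alpha^2$ for large $\alpha$. ∎

## Appendix E: Proofs of the Propositions

### A. Proof of Proposition 1

One round reveals the largest individual value $q$. We may assume $q>0$. For each $\theta\in\{q/2,\dots,q/2^H\}$ in parallel, put $\delta=\theta/(2H)$ and start from $\mathcal S=\emptyset$. In round $k=1,\dots,H$:

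1. Each robot absent from $\mathcal S$ builds and broadcasts a list. It appends feasible trajectories whose marginal value, given $\mathcal S$ and the list so far, exceeds $k\delta$. It stops when none remains or the list has $n$ entries.
2. The lists are scanned in a public order. A trajectory joins $\mathcal S$ if its robot is still absent and its marginal value given $\mathcal S$ is at least $\delta/2$.

Return the best resulting partial plan, completed arbitrarily.

Let $\{o_i\}$ be optimal, and put $v_i=J(o_i\mid\{o_1,\dots,o_{i-1}\})\le q$. The terms with $v_i\le q/2^H$ sum to at most $q/2\le J^\star/2$. So for some tried $\theta$, the set $\mathcal B=\{i:\theta<v_i\le2\theta\}$ has $\theta|\mathcal B|\ge J^\star/(4H)$. It suffices to show $J(\mathcal S)\ge\delta|\mathcal B|/4$ for this $\theta$.

Consider a robot that never joins. Let $\mathcal L_k$ be its list in round $k$, and let $\mathcal S_k$ be the partial plan after that round. Each member of $\mathcal L_k$ has marginal value below $\delta/2$ given $\mathcal S_k$. If $|\mathcal L_k|=n$, then $J(\mathcal S_k)\ge J(\mathcal L_k)-n\delta/2\ge n\delta/2$, and we are done. Otherwise its lists are all maximal, and
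$$(k+1)\delta|\mathcal L_{k+1}|\le J(\mathcal L_{k+1}\mid\mathcal S_k)\le J(\mathcal L_k\mid\mathcal S_k)+J(\mathcal L_{k+1}\mid\mathcal S_k\cup\mathcal L_k)\le\tfrac\delta2|\mathcal L_k|+k\delta|\mathcal L_{k+1}|.$$
Thus $|\mathcal L_{k+1}|\le|\mathcal L_k|/2$, and $\mathcal L_H$ is empty. We may therefore assume that every absent robot has $J(o_i\mid\mathcal S)\le H\delta=\theta/2$.

If at least half of $\mathcal B$ joins, then $J(\mathcal S)\ge\delta|\mathcal B|/4$. Otherwise let $\mathcal R$ be the absent part of $\mathcal B$. Its optimal trajectories have value at least $\sum_{i\in\mathcal R}v_i\ge\theta|\mathcal R|$. Hence $J(\mathcal S)\ge\theta|\mathcal R|/2\ge\delta|\mathcal B|/4$. ∎

### B. Proof of Proposition 2

Let $J_0$ be an objective from Lemma 4, and put $f(\mathcal S)=J_0(\mathcal S)+\epsilon(1-2^{-|\mathcal S|})$. On its finite domain, $f$ has strictly positive marginals and strictly negative second differences. For small $\epsilon$, any sufficiently close function $J$ with $J(\emptyset)=0$ therefore has the same submodularity property as $J_0$, and is within a factor $1.1$ of it. Ratio $10/K$ for $J$ then implies ratio $8/K$ for $J_0$. It remains to approximate $f$ by (1).

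Let $0=v_0<v_1<\dots<v_m$ be the values of $f$. For each $k\ge1$ independently, draw
$$s_k\sim\mathsf N\big(0,e^{2(v_k-v_{k-1})}-1\big),\qquad\xi_k=s_k+\mathsf N(0,1),$$
with independent noise. Then $I(s_k;\xi_k)=v_k-v_{k-1}$ nats.

For each set $\mathcal E$ in the domain with $f(\mathcal E)\ge v_k$, draw fresh standard Gaussians $(\zeta_u)_{u\in\mathcal E}$, with average $\bar\zeta$. Give each trajectory $u\in\mathcal E$ a measurement of
$$\xi_k/|\mathcal E|+\Gamma(\zeta_u-\bar\zeta),$$
with independent noise of variance $\Gamma^{-2}$.

Let $\Gamma\to\infty$, and fix $\mathcal S$ and $k$.

- If $f(\mathcal S)\ge v_k$, summing the block $\mathcal E=\mathcal S$ reveals $\xi_k$ with vanishing error.
- Otherwise, by monotonicity, $\mathcal S$ sees a proper subset of every block of level $k$. On a nonempty proper subset, the masks have the nonsingular covariance $\Gamma^2(I-\mathbf 1\mathbf 1^\top/|\mathcal E|)$. So the Fisher information about $\xi_k$ tends to zero.

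The levels are independent. The mutual information between $(s_k)_k$ and the measurements of $\mathcal S$ therefore tends to $\sum_{k\ge1:\,v_k\le f(\mathcal S)}(v_k-v_{k-1})=f(\mathcal S)$.

Finally, let the target hold all the variables $s_k,\xi_k,\zeta_u$ unchanged until time $T-1$, and let $A_{T-1}$ project onto $(s_k)_k$. Robot $i$ stores $b$ binary controls in its state, and its private dynamics map these strings onto $\mathcal U_i$. At time $T-1$ it takes the measurements of the resulting trajectory. At all other times its sensing matrix is zero. Then (1) is the mutual information above, and a sufficiently large $\Gamma$ completes the proof. ∎
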